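# Complete Equivariant Layers for Geometric Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for geometric data often store their features as multivectors, and their layers must commute with the symmetries of space. Brehmer, de Haan, Behrends and Cohen classified the linear layers with this property for the Euclidean and projective geometric algebras. In this paper we classify the equivariant multilinear maps with any number of inputs, on every geometric algebra $\mathbb G_{p,q,r}$ with $p+q\ge1$, for both the Pin and the Spin group. We give an explicit basis and a dimension formula. For the projective algebra $\mathbb G_{3,0,1}$ we also obtain a complete finite set of primitives. Every $\mathrm{SE}(3)$-equivariant polynomial map of arbitrary multivectors can be built from equivariant affine layers, geometric products, joins, and one further operation, the cross product of five bivectors. For every number of inputs, we determine exactly what this last operation adds.

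## 1 Introduction

Molecules, meshes and robot arms are described by points, lines, planes and rigid motions, and predictions about them should not depend on a coordinate frame. The Geometric Algebra Transformer (GATr) [1] encodes all these objects as multivectors and processes them with equivariant layers. Its design rests on a classification [1, Prop. 1]: the $\mathrm{Pin}(d,0,1)$-equivariant linear maps on $\mathbb G_{d,0,1}$ are

$$\phi(x)=\sum_{k=0}^{d+1}w_k\langle x\rangle_k+\sum_{k=0}^{d}v_k\,e_0\langle x\rangle_k .\tag{1}$$

Interactions between objects require maps with several inputs. De Haan, Cohen and Brehmer [2] conjectured that on $\mathbb G_{3,0,1}$ all $\mathrm{SE}(3)$-equivariant multilinear maps arise from geometric products, joins, grade projections and invariant constants. They checked this numerically for up to four inputs.

We extend the classification (1) in three respects.

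**Every signature:** The metric may be indefinite and may have any number of null directions. We treat the symmetry group with and without reflections.

**Every number of inputs:** We construct a basis of all equivariant $l$-linear maps (Theorem 1). Equation (1) is the Pin-equivariant case with $l=1$, $q=0$, $r=1$.

**Complete primitives:** For $\mathbb G_{3,0,1}$, a single operation with five inputs completes the list proposed in [2], in all degrees at once. We describe and count the maps for which it is needed (Theorem 2).

The arguments combine the representation theory of the general linear group with a matrix calculus for lines in space. All proofs are in Appendix A.

## 2 Background

**Geometric algebra.** Let $V=\mathbb R^{p,q,r}$, $n=p+q$ and $N=n+r$. We assume $n\geq 1$ throughout, since otherwise there are no reflections. Fix an orthogonal basis $f_1,\dots,f_r,e_1,\dots,e_n$ with $f_i^2=0$ and $e_i^2=\pm1$. The $f_i$ span the radical $R$, and the $e_i$ span a complement $W$.

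We identify $\mathbb G=\mathbb G_{p,q,r}$ with $\Lambda V$ as a vector space. The geometric product is $xy$, the wedge product is $x\wedge y$, and $\langle x\rangle_k$ is the part of grade $k$. For index sets $A,J$ we write $f_A,e_J$ for the increasing products. Put $F=f_1\cdots f_r$ and $I=Fe_1\cdots e_n$, and let $[x]$ be the coefficient of the pseudoscalar $I$ in $x$. The pairing $[x\wedge y]$ is nondegenerate in every signature.

**Projective geometric algebra and the join.** In $\mathbb G_{3,0,1}$ we have $f_1=e_0$. Vectors, bivectors and trivectors represent planes, lines and points.

In any signature, let $\iota:\Lambda V\to\Lambda V^*$ be the bijection $x\mapsto[x\wedge\cdot\,]$. The *join* is defined by $\iota(x\vee y)=\iota x\wedge\iota y$. This is the join that [1] defines through the right complement. It is associative, has unit $I$, and is commutative up to signs that depend only on the grades. For complementary grades, $x\vee y=[x\wedge y]$.

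**Representing transformations.** The group $\mathrm{Pin}(p,q,r)$ is generated by the vectors $u$ with $u^2=\pm1$. Through the sandwich product, such a vector acts on $V$ as the reflection $\rho_u(v)=v-2\langle u,v\rangle u/\langle u,u\rangle$, and on $\mathbb G$ as the induced automorphism of $\Lambda V$ [1, 3]. Let $G\subset\mathrm{GL}(V)$ be the group generated by these reflections. The Spin group acts through the subgroup of determinant one.

**Equivariance.** A map $\phi:\mathbb G^l\to\mathbb G$ has *parity* $\sigma\in\{0,1\}$ if

$$\phi(hx_1,\dots,hx_l)=\det(h)^\sigma\,h\,\phi(x_1,\dots,x_l)\qquad\text{for all }h\in G .$$

Let $\mathcal M_l^\sigma$ be the space of $l$-linear maps of parity $\sigma$. Then $\mathcal M_l^0$ consists of the Pin-equivariant maps, and $\mathcal M_l=\mathcal M_l^0\oplus\mathcal M_l^1$ of the Spin-equivariant maps.

Grade projections, the geometric product and the constants $1,f_i$ have parity $0$. The constant $I$ and the join have parity $1$. In fact $hx\vee hy=\det(h)\,h(x\vee y)$ for every $h\in\mathrm{GL}(V)$, because $\iota(hx)=\det(h)\,h\,\iota(x)$.

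## 3 Complete equivariant layers

### 3.1 Design principles and overview

Our construction has three steps. We take a product of elementary invariant tensors, distribute its vector factors over the output and the inputs, and pair the result with the inputs.

**Elementary tensors.** Besides $f_A$ and $I$, we use for $r<c\le N$ the tensor

$$\Omega_c=\sum_{|J|=c-r}\Big(\prod_{j\in J}e_j^2\Big)\;Fe_J\otimes Fe_J\ \in\ \Lambda^cV\otimes\Lambda^cV .$$

Let $\tau\in\{0,1\}$. A partition is *admissible of type $\tau$* if it has the form

$$\mu=(N^\tau,\;c_1,c_1,\dots,c_m,c_m,\;\nu_1,\dots,\nu_s),\qquad N\ge c_1\ge\dots\ge c_m>r\ge\nu_1\ge\dots\ge\nu_s\ge1 .$$

Here $N^\tau$ means $\tau$ rows of length $N$, and $m,s\ge0$. Let $S$ be a filling of the diagram $\nu$ with entries in $\{1,\dots,r\}$ that increase strictly along rows and weakly down columns. With $S_1,\dots,S_s$ its rows, set

$$w_{\mu,S}=I^{\otimes\tau}\otimes\Omega_{c_1}\otimes\dots\otimes\Omega_{c_m}\otimes f_{S_1}\otimes\dots\otimes f_{S_s}\ \in\ \Lambda^\mu V:=\bigotimes_i\Lambda^{\mu_i}V .$$

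**Distributing the factors.** Let $E=\mathbb R^{l+1}$ have basis $y_0,\dots,y_l$, and write $v^{(i)}=v\otimes y_i$. We identify $\mathbb G^{\otimes(l+1)}$ with $\Lambda(V\otimes E)$ by $t_0\otimes\dots\otimes t_l\mapsto t_0^{(0)}\wedge\dots\wedge t_l^{(l)}$. For a filling $T$ of $\mu$ with entries in $\{0,\dots,l\}$, define $\Delta_T:\Lambda^\mu V\to\mathbb G^{\otimes(l+1)}$ by

$$\Delta_T\Big(\bigotimes_i v_{i1}\wedge\dots\wedge v_{i\mu_i}\Big)=\sum_\pi\ \bigwedge_{(i,j)\in\mu}v_{ij}^{(T_{\pi(i,j)})}.$$

The boxes are read row by row, and $\pi$ runs over the permutations of the boxes that preserve each row. The filling $T$ is *semistandard* if it increases weakly along rows and strictly down columns.

**From tensors to maps.** Tensors in $\mathbb G^{\otimes(l+1)}$ correspond bijectively to $l$-linear maps by

$$t_0\otimes\dots\otimes t_l\ \longmapsto\ \Big((x_1,\dots,x_l)\mapsto t_0\prod_{i=1}^l[t_i\wedge x_i]\Big).\tag{2}$$

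We write $\phi_{\mu,S,T}$ for the map corresponding to $\Delta_T(w_{\mu,S})$.

### 3.2 Primitives

**Multilinear layers.** Let $\mu'$ denote the transpose of $\mu$. If $\mu$ has at most $k$ rows, its number of semistandard fillings with $k$ letters is $d_k(\mu)=\prod_{1\le i<j\le k}\frac{\mu_i-\mu_j+j-i}{j-i}$.

**Theorem 1.** *Let $p+q\ge1$, $r\ge0$, $l\ge0$, and $\tau\equiv l+\sigma\pmod 2$. A basis of $\mathcal M_l^\sigma$ is given by the maps $\phi_{\mu,S,T}$, where $\mu$ is admissible of type $\tau$ with at most $l+1$ rows, $S$ is as above, and $T$ is semistandard. In particular,*

$$\dim\mathcal M_l^\sigma=\sum_\mu d_r(\nu')\,d_{l+1}(\mu).\tag{3}$$

For $l=0$, this says that the Spin-invariant multivectors are spanned by the $f_A$ and $I$.

**Linear layers.** For one input the answer has a form close to (1).

**Proposition 1.** *The $\mathrm{Pin}(p,q,r)$-equivariant linear maps on $\mathbb G_{p,q,r}$ are exactly*

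$$\phi(x)=\sum_{k=0}^{N}\ \sum_{|A|\le N-k}w_{k,A}\,f_A\langle x\rangle_k ,$$

*with $2^r(n+1)+r2^{r-1}$ independent parameters. The Spin-equivariant linear maps are obtained by adding*

$$\sum_{k=0}^{n-1}u_k\,I\langle x\rangle_k+\sum_{A,A'}u_{A,A'}\,[f_{A'}\wedge x]\,f_A ,$$

*with $n+4^r$ further independent parameters. Here $A,A'\subseteq\{1,\dots,r\}$.*

**The cross product of five bivectors.** A network composes a fixed list of operations, so we also want generators. Let $N=4$ and $r\ge1$, which includes $\mathbb G_{3,0,1}$.

The bivectors form a six-dimensional space with the nondegenerate symmetric form $K(B,C)=[B\wedge C]$. Let $D(B_1,\dots,B_6)$ be the determinant of six bivectors in the blade basis. Define the bivector $\mathrm{Cross}(x_1,\dots,x_5)$ by

$$K\big(B,\mathrm{Cross}(x_1,\dots,x_5)\big)=D\big(B,\langle x_1\rangle_2,\dots,\langle x_5\rangle_2\big)\qquad\text{for all bivectors }B .$$

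This is the usual five-fold cross product of a six-dimensional quadratic space [14]. Under $h\in G$, the forms $K$ and $D$ are multiplied by $\det h$ and $(\det h)^3$, so $\mathrm{Cross}$ has parity $0$.

An *expression* is built from $x_1,\dots,x_l$, each used once, and the constants $1,f_i,I$, by geometric products, joins and grade projections. Let $\mathcal E_l\subseteq\mathcal M_l$ be the span of the expressions. Allowing repeated inputs would give no further multilinear maps, as one sees by taking the multilinear part.

Each $l$-linear map $\phi$ is determined by its *form* $\Phi(x_0,\dots,x_l)=[x_0\wedge\phi(x_1,\dots,x_l)]$. Let $\mathcal D_l$ consist of the maps whose form is a linear combination of products

$$D(B_{i_1},\dots,B_{i_6})\ \prod K(B_i,B_j)\ \prod\langle x_i\rangle_0\ \prod[x_i],\qquad B_i=\langle x_i\rangle_2,\tag{4}$$

in which each index $0,\dots,l$ occurs exactly once.

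**Theorem 2.** *Let $p+q+r=4$ with $p+q\ge1$ and $r\ge1$. For every $l$:*

1. *Every Spin-equivariant $l$-linear map is a linear combination of expressions in which $\mathrm{Cross}$ is also allowed, at most once per expression.*
2. *$\mathcal M_l=\mathcal E_l\oplus\mathcal D_l$.*
3. *$\dim\mathcal D_l=\sum_k\binom{l+1}{k}2^{\,l+1-k}\,m_k$, where $m_k$ is the number of standard Young tableaux with $k$ boxes and exactly six rows, all of odd length.*

In particular, $\mathcal D_l=0$ exactly when $l\le4$. The projective case of the conjecture in [2] thus holds precisely in the range tested there, and part 1 is the statement that holds for all $l$. No multilinear operation with fewer than five inputs can replace $\mathrm{Cross}$.

### 3.3 Extensions

**Polynomial maps.** The multihomogeneous parts of an equivariant polynomial map $\mathbb G^k\to\mathbb G$ are equivariant. By polarization, each is an equivariant multilinear map evaluated on repeated arguments. Hence Theorem 1 gives a spanning set for all equivariant polynomial maps. Under the hypotheses of Theorem 2, the primitives listed there generate all of them.

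**Mirror symmetry.** The parity of an expression is the number of its joins and constants $I$, modulo two. The Pin-equivariant maps in Theorem 2 are therefore spanned by the expressions, with $\mathrm{Cross}$ allowed, for which this number is even.

## 4 Examples

For $\mathbb G_{3,0,1}$ and $l=1$, the admissible shapes of type $1$ are $(4)$ and $(4,1)$. They have five and four semistandard fillings, which accounts for the nine parameters in (1).

For $l=2$, the shapes of type $0$ are $(1^j)$ with $0\le j\le3$, and $(c,c)$ and $(c,c,1)$ with $c=2,3,4$. They give $8+9+16+25=58$ maps. Evaluating (3) in the same way yields the following dimensions.

| Number of inputs | 1 | 2 | 3 |
|---|---:|---:|---:|
| $\mathrm E(3)$-equivariant maps | 9 | 58 | 490 |
| $\mathrm{SE}(3)$-equivariant maps | 16 | 117 | 1012 |

Since $m_6=1$, $m_7=0$ and $m_8=21$, the cross product contributes $1$, $14$ and $133$ new dimensions for $l=5,6,7$.

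## 5 Related work

**Geometric algebra networks.** The starting point of this paper is [1], which proves the Pin-equivariant part of Proposition 1 for $q=0$ and $r\le1$. Ruhe, Brandstetter and Forré [3] show that grade projections and polynomials are equivariant in every signature, and Filimoshina and Shirokov [4] construct further layers that cover degenerate algebras. The question of multilinear completeness is due to [2], where equivariant maps are computed numerically.

**Invariant theory.** The study of Euclidean invariants goes back to Study, Weitzenböck [9] and Weyl [8]. The tools behind Theorem 1 are classical: skew Howe duality [12], the Cauchy filtration of Akin, Buchsbaum and Weyman [10], and passage to the invariants of a unipotent radical [15]. Our contribution there is the resulting explicit basis for multivector maps.

The work closest to Theorem 2 concerns scalar invariants of twists, that is, of bivectors alone. After partial results by Daher and Donelan [5] and Crook and Donelan [6], a recent preprint [7] gives generators for any number of twists, among them the determinant $D$. It also relates the problem to the classical theory of a quadric and linear line complexes. We claim no novelty for that case, and the idea of reducing contractions to chains of matrices belongs to that classical theory. Theorem 2 treats planes, lines and points together, allows multivector outputs, and identifies an exact complement of $\mathcal E_l$.

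## 6 Discussion

We have described all equivariant multilinear maps of a geometric algebra. For the algebra used by GATr, one additional operation makes the known primitives complete for polynomial maps. This operation consists of six $5\times5$ minors and, unlike the join, needs no reference pseudoscalar to respect reflections.

Our finite list of generators is specific to $p+q+r=4$. In higher dimension we obtain a basis but no such list. The results concern exact algebraic expressivity, and we have not tested whether the new operation helps in training.

## A Theoretical results

We write $\mathbb S_\lambda$ for the Schur functor of highest weight $\lambda$ and order partitions of equal size lexicographically. We use the following standard facts. Those about orthogonal groups hold for $\mathrm O(p,q)$ because it is Zariski dense in $\mathrm O(n,\mathbb C)$.

**(F1)** [11, Ch. 8] If $\mu_1\le N$, then $\Lambda^\mu V$ contains $\mathbb S_{\mu'}V$ once. Its other constituents are $\mathbb S_{\kappa'}V$ with $\kappa>\mu$. The projection onto $\mathbb S_{\mu'}V$ is realized by $P(\bigotimes_i x_i)=\prod_iP(x_i)$, where
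$$P(v_1\wedge\dots\wedge v_c)=\det\big(z_i(v_j)\big)_{i,j\le c}$$
is a polynomial in $z_1,\dots,z_N\in V^*$. The fillings of $\mu$ by basis vectors, increasing strictly along rows and weakly down columns, give a basis of the image.

**(F2)** [10, §II.3] If $\mu$ has at most $\dim E$ rows, then $\mathrm{Sym}^\mu E=\bigotimes_i\mathrm{Sym}^{\mu_i}E$ contains $\mathbb S_\mu E$ once. The projections $\bar y_T$ of the tensors $y_T=\bigotimes_i\prod_jy_{T_{ij}}$, for $T$ semistandard, form a basis of $\mathbb S_\mu E$.

**(F3)** [12, §4.1] As a $\mathrm{GL}(V)\times\mathrm{GL}(E)$-module, $\Lambda(V\otimes E)=\bigoplus_\mu\mathbb S_{\mu'}V\otimes\mathbb S_\mu E$.

**(F4)** [13, §VII.3] Let $\alpha=(\alpha_1,\dots,\alpha_n)$ be a partition, with zeros allowed. The $\mathrm O(W)$-invariants in $\mathbb S_\alpha W$ have dimension one if all $\alpha_i$ are even, and zero otherwise. Tensoring with the determinant gives the same statement for the character $\det$, with all $\alpha_i$ odd.

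**(F5)** [8, Ch. II] The multilinear forms on an $n$-dimensional nondegenerate quadratic space that transform by $\det$ under the orthogonal group are spanned by products of one $n\times n$ determinant with inner products.

### A.1 Multilinear maps

We first identify the group and find its invariants in each irreducible $\mathrm{GL}(V)$-module. Let $U$ be the group of linear maps of $V$ that are the identity on $R$ and on $V/R$. The following description is well known; see for example [3, 4].

**Lemma 1.** *$G=U\rtimes\mathrm O(W)$, where $\mathrm O(W)$ acts trivially on $R$.*

*Proof.* The right side is the group of isometries fixing $R$ pointwise, so it contains every reflection. Conversely, reflections generate $\mathrm O(W)$ by the Cartan–Dieudonné theorem. For $f\in R$, the map $\rho_{e_i+f}\rho_{e_i}$ sends $e_i$ to $e_i+2f$ and fixes the other basis vectors. These maps generate $U$. ∎

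For a $G$-module $M$, let $M^{(\tau)}$ be the subspace on which $G$ acts by $\det^\tau$.

**Lemma 2.** *Let $\mu_1\le N$. The space $(\mathbb S_{\mu'}V)^{(\tau)}$ is zero unless $\mu$ is admissible of type $\tau$. In that case the elements $P(w_{\mu,S})$ form a basis of it.*

*Proof.* Put $\lambda=\mu'$. The $U$-invariants of $\mathbb S_\lambda V$ form a module for $\mathrm{GL}(R)\times\mathrm{GL}(W)$. A highest weight vector of this module is fixed by all upper unitriangular matrices, so it is a multiple of the highest weight vector of $\mathbb S_\lambda V$. Hence

$$(\mathbb S_\lambda V)^U\cong\mathbb S_{(\lambda_1,\dots,\lambda_r)}R\otimes\mathbb S_{(\lambda_{r+1},\dots,\lambda_N)}W .$$

By Lemma 1 and (F4), $(\mathbb S_\lambda V)^{(\tau)}$ is nonzero exactly when $\lambda_{r+1},\dots,\lambda_N$ all have parity $\tau$. Since $\mu$ has $\lambda_c-\lambda_{c+1}$ rows of length $c$, this says that $\mu$ is admissible of type $\tau$. In that case $\lambda_j=\nu'_j+\lambda_{r+1}$ for $j\le r$, so the dimension is $d_r(\nu')$. This is the number of fillings $S$.

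The group $U$ fixes each $Fe_J$. The group $\mathrm O(W)$ fixes $\Omega_c$, because after removing the two factors $F$ it is the inverse of the induced metric on $\Lambda^{c-r}W$. Also $G$ fixes each $f_A$ and multiplies $I$ by the determinant. So $w_{\mu,S}\in(\Lambda^\mu V)^{(\tau)}$.

It remains to prove independence. We have

$$P(w_{\mu,S})=P(I)^\tau\prod_{i=1}^mP(\Omega_{c_i})\cdot\prod_{j=1}^sP(f_{S_j}).$$

The polynomials $P(I)$ and $P(\Omega_c)$ are nonzero, since they take the value $\pm1$ when $z_1,\dots,z_N$ is the dual basis. They do not depend on $S$. The products $\prod_jP(f_{S_j})$ are independent by (F1) for the shape $\nu$. A polynomial ring has no zero divisors, so the $P(w_{\mu,S})$ are independent. ∎

*Proof of Theorem 1.* Since $[hx\wedge hy]=\det(h)[x\wedge y]$ and $\det h=\pm1$ on $G$, the correspondence (2) identifies $\mathcal M^\sigma_l$ with $\Lambda(V\otimes E)^{(\tau)}$. By (F3), this space is

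$$\bigoplus_\mu(\mathbb S_{\mu'}V)^{(\tau)}\otimes\mathbb S_\mu E .$$

By Lemma 2 and (F2), it has the basis $P(w_{\mu,S})\otimes\bar y_T$, indexed by the triples in the theorem.

For each such $\mu$, the map
$$\Lambda^\mu V\otimes\mathrm{Sym}^\mu E\to\Lambda(V\otimes E),\qquad w\otimes y_T\mapsto\Delta_T(w),$$
defined using all fillings $T$, commutes with $\mathrm{GL}(V)\times\mathrm{GL}(E)$. By (F1), its image lies in the summands indexed by $\kappa\ge\mu$. By (F1), (F2) and Schur's lemma, its component in the summand $\mu$ is $w\otimes y_T\mapsto a_\mu P(w)\otimes\bar y_T$ for a constant $a_\mu$.

To see that $a_\mu\neq0$, let $b_1,\dots,b_N$ be our ordered basis of $V$. Take $w=\bigotimes_ib_1\wedge\dots\wedge b_{\mu_i}$ and fill row $i$ with $i-1$. The image is a nonzero multiple of $\bigwedge_{(i,j)\in\mu}b_j\otimes y_{i-1}$. This is a highest weight vector of weight $(\mu',\mu)$, so it lies in the summand $\mu$.

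Thus $\Delta_T(w_{\mu,S})$ belongs to $\Lambda(V\otimes E)^{(\tau)}$ and equals $a_\mu P(w_{\mu,S})\otimes\bar y_T$ plus terms of larger shape. By triangularity, these tensors form a basis. Counting them gives (3). ∎

### A.2 Linear maps

*Proof of Proposition 1.* For $l=1$ and $\sigma=0$, the admissible shapes are $(N,j)$ with $0\le j\le r$. Therefore

$$\dim\mathcal M^0_1=\sum_j\binom rj(N-j+1)=2^r(n+1)+r2^{r-1}.$$

This is the number of maps $f_A\langle x\rangle_k$ in the statement, and each has parity $0$. Different pairs $(k,|A|)$ give different pairs of input and output grades, so it suffices to check independence for a fixed pair. Given $A$, choose a basis blade $x$ of grade $k$ that contains no $f_i$ with $i\in A$. Then $f_Ax$ is, up to sign, a basis blade that occurs in no other $f_{A'}x$. This proves independence.

For $\sigma=1$, the shapes $(c,c)$ with $r<c\le N$ contribute $n$ dimensions. The remaining shapes $\mu=\nu$ contribute $\dim\Lambda(R\otimes\mathbb R^2)=4^r$ by (F3). The $n+4^r$ additional maps in the statement have parity $1$. The maps $I\langle x\rangle_k$ are nonzero and supported on distinct grades below $n$. The maps $[f_{A'}\wedge x]f_A$ are, up to sign, distinct matrix units supported on grades at least $n$. So these maps are independent. ∎

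### A.3 Expressivity

From now on $N=4$ and $r\ge1$. By multilinearity, we may assume that each variable has a fixed grade. We reduce every invariant form to paths and cycles of matrices, and then show that the only obstruction left by the cycles is (4).

**Trees.** A *tree* is built from variables, each used at most once, and the constants $1,f_i,I$, by the following operations:

- the products $\wedge$ and $\vee$;
- the map $y\mapsto yI$, for $y$ of grade $1$, $2$ or $3$;
- the commutator product $B\times C=\langle BC\rangle_2$ of two bivectors.

Every tree has a grade, and every tree is an expression in its variables. We call a multilinear function *reachable* if it is a linear combination of trees, and write $\equiv$ for equality modulo reachable functions. Reachability is preserved under substitution of reachable functions in disjoint variables. Multiplication by a scalar tree is a wedge product, and $[z]=z\vee1$ for $z$ of grade four.

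**Matrix notation.** Let $b_1,\dots,b_4$ be the basis of $V$, $g$ its Gram matrix, and $\epsilon$ the Levi-Civita symbol. We represent

- a vector $v$ by its column $v^a$;
- a trivector $\xi$ by the column $\xi_a=[b_a\wedge\xi]$;
- a bivector $B=\frac12B^{ab}b_a\wedge b_b$ by the skew matrix $B^{ab}$, or by $\bar B_{ab}=[b_a\wedge b_b\wedge B]=\frac12\epsilon_{abcd}B^{cd}$.

Below, juxtaposition means matrix multiplication, except in $yI$. For $y,z$ of grade $k$, evaluation on basis blades gives

$$[z\wedge yI]=(-1)^{k(k-1)/2}\langle z,y\rangle,\tag{5}$$

where $\langle\cdot,\cdot\rangle$ is the symmetric form induced by $g$ on $\Lambda^kV$. Up to fixed signs, the columns $\bar Bv$, $B\xi$ and $gv$ represent the trees $B\wedge v$, $B\vee\xi$ and $vI$. Also $\xi^Tv=v\vee\xi$.

**Lemma 3.** *For bivectors $B,C$,*

$$B\bar C+C\bar B=\bar BC+\bar CB=-K(B,C)\,\mathbb 1,\tag{6}$$
$$gBg=-\overline{BI},\tag{7}$$
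$$gB\bar C-\bar CBg=\overline{B\times C}.\tag{8}$$

*Moreover, $K(A,B\times C)=-\operatorname{tr}(gC\bar AB)$ is alternating in the bivectors $A,B,C$.*

*Proof.* Equation (6) is the polarization of $B\bar B=\bar BB=-\operatorname{Pf}(B)\mathbb 1$, where $2\operatorname{Pf}(B)=K(B,B)$. Equation (7) is (5) for $k=2$.

On basis blades one checks that $B\times C$ has matrix $BgC-CgB$. This equals $MC+CM^T$ for the traceless matrix $M=Bg$. For $h\in\mathrm{SL}(V)$ we have $\overline{hCh^T}=h^{-T}\bar Ch^{-1}$, and differentiating in the direction $M$ gives (8).

Differentiating the $\mathrm{SL}(V)$-invariance of $K$ gives $K(B\times A,C)+K(A,B\times C)=0$. Since $\times$ is antisymmetric, the trilinear form is alternating. The trace formula follows from $K(A,Y)=-\frac12\operatorname{tr}(Y\bar A)$ and transposition. ∎

**Lemma 4.** *If the form $[x_0\wedge\phi]$ is reachable, then so is $\phi$. Here $\phi$ takes values in the grade complementary to that of $x_0$.*

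*Proof.* A scalar tree containing $x_0$ can be written as $[y\wedge z]$, with $y,z$ trees and $x_0$ in $y$, by taking $z=I$. We move the last operation of $y$ over to $z$ using

$$[(y\wedge y')\wedge z]=[y\wedge(y'\wedge z)],\qquad[(y\vee y')\wedge z]=[y\wedge(y'\vee z)],$$
$$[yI\wedge z]=\pm[y\wedge zI],\qquad[(y\times y')\wedge z]=[y\wedge(y'\times z)].$$

These identities follow from associativity, (5) and Lemma 3. All three products commute up to sign, so we may always keep $x_0$ in the first factor. The process ends with $\pm[x_0\wedge z]$ for a tree $z$. The pairing is nondegenerate, so $\phi$ is the corresponding combination of such trees. ∎

**Reduction to cycles.** A *cycle* is a trace $\operatorname{tr}(B_1M_1\cdots B_kM_k)$, where each $M_i$ is $g$ or $\bar C_i$, and the $B_i,C_i$ are bivector trees in disjoint variables.

**Lemma 5.** *The form of every $\phi\in\mathcal M_l$ is a linear combination of products of scalar trees and cycles.*

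*Proof.* A *diagram* is a scalar tree times a complete contraction of factors
$$g_{ab},\quad\epsilon^{abcd},\quad\epsilon_{abcd},\quad v^a,\quad\xi_a,\quad B^{ab},\quad\bar B_{ab},$$
where $v,\xi,B$ stand for trees and every variable occurs once in total. Each contraction joins an upper index to a lower index.

Up to a nonzero factor, $\Omega_c$ is obtained from two upper $\epsilon$'s by joining $4-c$ pairs of their indices with copies of $g$. The maps $\Delta_T$ only permute and antisymmetrize indices, and each pairing $[\,\cdot\wedge\cdot\,]$ is a contraction with a lower $\epsilon$. By Theorem 1, the form of $\phi$ is therefore a linear combination of diagrams.

To a diagram containing an $\epsilon$, apply the first available rule below.

1. *Both an upper and a lower $\epsilon$ occur.* Replace their product by the determinant of Kronecker deltas.

2. *An upper $\epsilon$ and a factor $\bar B$ occur, or a lower $\epsilon$ and a factor $B$ occur.* Substitute $\bar B_{ab}=\frac12\epsilon_{abcd}B^{cd}$ or $B^{ab}=\frac12\epsilon^{abcd}\bar B_{cd}$, respectively, and apply rule 1.

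3. *A lower $\epsilon$ occurs.* Now the only factors with upper indices are vectors. So this $\epsilon$ forms a scalar tree $[v_1\wedge v_2\wedge v_3\wedge v_4]$.

4. *An upper $\epsilon$ occurs.* Now the only factors with lower indices are trivectors and copies of $g$. If this $\epsilon$ meets the same $g$ twice, the diagram vanishes. Otherwise it meets $j$ trivectors and $4-j$ distinct copies of $g$. For $j=0$ the diagram vanishes because $\det g=0$.

   For $j\ge1$, contraction with the trivectors gives a constant multiple of $y=\xi_1\vee\dots\vee\xi_j$. By (5), lowering the remaining indices with $g$ gives a multiple of $\epsilon_{abcd}(yI)^d$, of $(\overline{yI})_{ab}$, of $(yI)_a$, or of the scalar $y$, for $j=1,2,3,4$ respectively.

Each rule either lowers the number of upper $\epsilon$'s, or keeps it fixed and lowers the number of lower $\epsilon$'s. So we end with diagrams that contain no $\epsilon$.

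Their factors have at most two indices, so their connected components are paths and cycles. A path applies matrices $B,\bar B,g$ successively to a vector or trivector and ends with a pairing $\xi^Tv$. Up to sign, it is a scalar tree. ∎

**Evaluating cycles.** Let $A_k$ be the antisymmetrization, with the factor $1/k!$, of the matrix product $B_1\bar B_2B_3\cdots$ of $k$ bivectors.

**Lemma 6.** *There is a constant $\gamma\ne0$ with $A_6=\gamma\,D(B_1,\dots,B_6)\,\mathbb 1$. Moreover:*

- *(a) A cycle containing exactly one $g$ is reachable.*
- *(b) $\operatorname{tr}(B_1\bar B_2B_3\bar B_4B_5\bar B_6)\equiv4\gamma\,D(B_1,\dots,B_6)$.*
- *(c) Every cycle is a linear combination of products of scalar trees and determinants of bivector trees.*

*Proof.* Since the bivectors have dimension six, $A_k=0$ for $k>6$, and $A_6=D\cdot M$ for a fixed matrix $M$. Under $h\in\mathrm{SL}(V)$, the matrix $A_6$ is conjugated by $h$ and $D$ is unchanged. Hence $M$ is scalar. On a $K$-orthogonal basis, (6) shows that $A_6=B_1\bar B_2\cdots\bar B_6$ and that each factor is invertible. So $M\neq0$.

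By (6), exchanging neighbouring bivectors in a word $B_1\bar B_2B_3\cdots$ changes its sign, up to a factor $K(B_i,B_{i+1})$ times a word shorter by two. By induction, a word of length $k$ equals $A_k$ plus a combination of shorter antisymmetrized words of the same parity, multiplied by products of $K$'s.

For (a), it thus suffices to consider $\operatorname{tr}(gA_k)$ for $k=1,3,5$. The matrices $A_1$ and $A_5$ are skew; for $A_5$, transposition gives five minus signs and reversing five arguments is an even permutation. Their traces against $g$ vanish. The case $k=3$ is reachable by Lemma 3.

For cycles without $g$, we have $\operatorname{tr}A_2=\operatorname{tr}A_4=0$. Indeed, $\operatorname{tr}(B_1\bar B_2)$ is symmetric, and transposition shows that $\operatorname{tr}(B_1\bar B_2B_3\bar B_4)$ is symmetric in $B_2,B_4$. Together with $\operatorname{tr}A_6=4\gamma D$, this proves (b), and (c) for cycles without $g$.

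Finally, suppose a cycle contains at least two $g$'s. By (8), we can move one of them two places to the right, at the cost of a shorter cycle. Repeat until $gBg$ appears, and then shorten the cycle by (7). Induction on the length proves (c). ∎

**Absorbing the determinant.** The next lemma shows that a determinant becomes reachable once it meets an odd grade or the metric.

**Lemma 7.** *Write $D=D(B_1,\dots,B_6)$. Let $u,v$ be vectors, $\xi,\eta$ trivectors, and $C,C'$ bivectors. The following are reachable:*

- *(a) $Dv$ and $D\xi$;*
- *(b) the product of two determinants;*
- *(c) $D(B_1,\dots,B_5,Y)$ and $DY$, where $Y$ is any of $u\wedge v$, $\xi\vee\eta$, $C\times C'$, $CI$.*

*Proof.* (a) We have $\gamma Dv=A_6v$ and $\gamma D\xi=A_6^T\xi$. The right sides are combinations of iterated wedges and joins.

(b) The product $D(B_1,\dots,B_6)D(C_1,\dots,C_6)$ is a constant multiple of $\det\big(K(B_i,C_j)\big)$.

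(c) Cramer's rule gives $DY=\sum_iD(B_1,\dots,Y,\dots,B_6)B_i$, with $Y$ in position $i$. So it suffices to treat a determinant with one argument $Y$. By Lemma 6(b), we may replace it by a cycle without $g$ that contains $Y$ or $\bar Y$, as we prefer.

If $Y=u\wedge v$, its matrix is $uv^T-vu^T$. If $Y=\xi\vee\eta$, then $\bar Y=\pm(\xi\eta^T-\eta\xi^T)$. In both cases the cycle is a difference of two paths. If $Y=C\times C'$, then (8) turns the cycle into two cycles with one $g$ each, and Lemma 6(a) applies.

For the last case, let $D_i$ be $D$ with $B_i$ replaced by $B_iI$. We evaluate

$$Z=\operatorname{tr}\big(gB_6\,g\,B_1\bar B_2B_3\bar B_4B_5\big)$$

in two ways. Applying (7) to $gB_6g$ and then Lemma 6(b) gives $Z\equiv-4\gamma D_6$.

Alternatively, move the second $g$ to the right twice by (8). Both error terms are cycles with exactly one $g$, so

$$Z\equiv\operatorname{tr}\big(B_6\bar B_2B_1\bar B_4B_3\,gB_5g\big)\equiv-4\gamma\,D(B_6,B_2,B_1,B_4,B_3,B_5I)=4\gamma D_5 .$$

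The last equality holds because $(6,2,1,4,3,5)$ is an odd permutation. Hence $D_5+D_6\equiv0$, and permuting the variables gives $D_i+D_j\equiv0$ for all $i\ne j$. Therefore

$$2D_6=(D_4+D_6)+(D_5+D_6)-(D_4+D_5)\equiv0 .\qquad∎$$

Call a tree *plain* if it uses only variables of even grade, the constants $1,I$, and the operations $\wedge,\vee$. For bivectors, $B\wedge C=K(B,C)I$ and $B\vee C=K(B,C)$. Every other wedge or join of even grades is zero or a multiplication by a scalar. By induction, a nonzero plain tree is $1$, $I$ or a bivector variable, multiplied by factors $K(x_i,x_j)$, $\langle x_i\rangle_0$ and $[x_i]$.

*Proof of Theorem 2.* The forms (4) are $\mathrm{SL}(V)$-invariant, so $\mathcal D_l\subseteq\mathcal M_l$.

*The two spaces span.* Let $\phi\in\mathcal M_l$. By Lemmas 5, 6(c) and 7(b), its form is, modulo reachable forms, a combination of terms $s\,D(Y_1,\dots,Y_6)$. Here $s$ is a scalar tree and the $Y_i$ are bivector trees.

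If the last operation of some $Y_i$ is a wedge with a scalar or a join with a tree of grade four, move the resulting scalar factor into $s$, and repeat. Afterwards each $Y_i$ is a variable or has one of the four forms in Lemma 7(c). If any has one of those forms, the term is reachable. So assume that all $Y_i$ are variables.

Suppose $s$ has a subtree $y$ that is of odd grade, or of the form $C\times C'$ or $CI$. Since $s$ is linear in $y$, the term $sD$ is obtained from $s$ by replacing $y$ with $Dy$. It is then reachable by Lemma 7(a) or (c). If there is no such subtree, $s$ is plain, and the term is zero or of the form (4).

Applying Lemma 4 and summing over the grades of the variables gives $\mathcal M_l=\mathcal E_l+\mathcal D_l$.

*The sum is direct.* For $t>0$, define $h_t\in\mathrm{SL}(V)$ by $f_i\mapsto t^nf_i$ and $e_i\mapsto t^{-r}e_i$. It acts on maps by
$$(h_t\cdot\phi)(x_1,\dots,x_l)=h_t\,\phi(h_t^{-1}x_1,\dots,h_t^{-1}x_l),$$
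and this action respects composition.

Split the geometric product as $\sum_j\circ_j$, where $\circ_j$ retains the products of basis blades that share exactly $j$ basis vectors. Then $\circ_0=\wedge$. A shared $f_i$ gives zero, so $h_t$ multiplies $\circ_j$ by $t^{2rj}$. It multiplies each constant $f_i$ by $t^n$, and it fixes $1$, $I$, the join and the grade projections.

Now let $\phi\in\mathcal E_l\cap\mathcal D_l$. Since $\phi\in\mathcal D_l$, we have $h_t\cdot\phi=\phi$. Write $\phi$ as a combination of expressions, apply $h_t$, and let $t\to0$. This shows that $\phi$ can be written using only $\wedge$, $\vee$, grade projections, $1$ and $I$. On variables of even grade, its form $\Phi$ is thus a combination of plain scalar trees.

Apply one reflection of the quadratic space $(\Lambda^2V,K)$ to all bivector variables. Plain scalar trees are unchanged, while every form (4) changes sign. Hence $\Phi$ vanishes on variables of even grade. The forms (4) depend only on the even parts of the variables, so $\phi=0$. This proves part 2.

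*One cross product suffices.* Consider a form (4). If $x_0$ occurs in the determinant, the corresponding map is $\pm\mathrm{Cross}$ of the other five arguments, times a scalar tree. Otherwise the determinant equals $B_{i_1}\vee\mathrm{Cross}(x_{i_2},\dots,x_{i_6})$, and by Lemma 4 the remaining factors are the form of a reachable map. Together with part 2, this proves part 1.

*The dimension.* A form (4) assigns grade two to $k$ of the $l+1$ variables, and grade zero or four to each of the others. There are $\binom{l+1}k2^{\,l+1-k}$ such assignments, and different assignments give independent subspaces.

For a fixed assignment, (F5) identifies the span of the forms (4) with the space of all $k$-linear forms on $(\Lambda^2V,K)$ that transform by the determinant. By Schur–Weyl duality, the multiplicity of $\mathbb S_\alpha$ in the $k$-th tensor power is the number of standard tableaux of shape $\alpha$. By (F4), each copy contributes one dimension if $\alpha$ has six odd rows, and none otherwise. The dimension is therefore $m_k$, which proves part 3. ∎
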